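# HOW MANY AVERAGES DOES PRIVATE GEODESIC REGRESSION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private linear regression can be carried out from one release of a fixed number of noisy averages. Private inference for geodesic regression has so far relied on a pilot estimate to choose the averages. We determine what it costs to remove the pilot. On a flat manifold of dimension $d$, root-$n$ accuracy is attained with $2d+2$ averages. In the presence of curvature, no bounded number gives any polynomial rate. On spheres, hyperbolic spaces and affine-invariant positive-definite matrices, the necessary and sufficient number is of order $(\log n)^\kappa$. The exponent is $\kappa=d+1$ for spheres and hyperbolic spaces of even dimension, $\kappa=d$ for those of odd dimension $d\ge3$, and $\kappa=2q-1$ for $q\times q$ matrices. The lower bounds allow arbitrary features and arbitrary post-processing. The matching algorithm satisfies Gaussian differential privacy, does not split the sample, agrees with the nonprivate estimator up to $O_p(1/n)$, and gives asymptotically valid Wald regions.

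## 1 INTRODUCTION

Least squares in Euclidean space depends on the data through a few sample means. They can be summed across sites and perturbed once, and the records are never consulted again. Geodesic regression (Fletcher, 2013) extends least squares to responses such as directions, rotations and diffusion tensors. Its loss has no evident summary of this kind.

Private methods on manifolds therefore access the data in other ways. Kulkarni & Soto (2025) sample from a density built from the gradient of the full empirical loss. Jiang et al. (2026) develop inference for Fréchet means with a trusted curator, and Chang et al. (2026) use sequential stochastic optimization. The source of our question is Anonymous (2026), which obtains confidence regions for geodesic regression from a single release of the average score, Hessian and score second moment. These averages are evaluated at a pilot that must be accurate to $o_p(n^{-1/4})$. The pilot is computed from 40% of the sample in that paper's main experiments. Its supplementary experiments suggest that a fixed warm start can also work reasonably well.

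This raises the question of whether some better choice of averages would make the pilot unnecessary, and how many averages it would take. For any target error between order $n^{-1/2}$ and $n^{-\delta}$, with $\delta>0$ fixed, the answer is as follows.

| Response space | Dimension | Number of averages |
|---|---|---|
| $\mathbb R^d$, flat tori, log-Euclidean SPD | $d$ | at most $2d+2$ |
| $\mathbb S^d$, $\mathbb H^d$, $d$ even | $d$ | $\Theta((\log n)^{d+1})$ |
| $\mathbb S^d$, $\mathbb H^d$, $d\ge3$ odd | $d$ | $\Theta((\log n)^{d})$ |
| Affine-invariant $\mathrm{SPD}(q)$, $q\ge2$ | $q(q+1)/2$ | $\Theta((\log n)^{2q-1})$ |

We make three contributions.

- We give a private inference procedure without a pilot on every real-analytic manifold. It has the asymptotic covariance of full-sample least squares.
- We prove that curvature at a single admissible footpoint rules out polynomial accuracy from boundedly many averages. The corresponding statement for Fréchet means is false.
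- We prove the matching bounds in the table, with no gap in the logarithmic factors.

The closest work on the upper bound replaces a loss by a polynomial approximation. Examples are the functional mechanism (Zhang et al., 2012), polynomial approximate sufficient statistics (Huggins et al., 2017), and noninteractive local risk minimization (Wang et al., 2018). We borrow this idea. Applied directly, it gives the exponent $d+1$, which our results show to be suboptimal on odd-dimensional spheres and on SPD matrices. On the lower-bound side, Balov (2008) showed that the spherical distance kernel has infinite rank, and Ma & Stepanov (2024) studied spectra of squared-distance kernels on entire compact symmetric spaces. We need quantitative bounds on arbitrarily small regions away from the cut locus. Turning spectral information about a kernel into a lower bound for a summary follows the approach of Li et al. (2021; 2023) to subspace sketches. We know of no earlier lower bound on the number of statistics needed for regression on a manifold.

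Section 2 defines the procedures and Section 3 states the results. Section 4 discusses limitations. Examples and proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 GEODESIC REGRESSION AND PILOT-FREE PROCEDURES

Let $(\mathcal M,\rho)$ be a connected $d$-dimensional Riemannian manifold. We observe i.i.d. records $W_i=(X_i,Y_i)$ from a law $P$ on $\mathcal W=[-1,1]\times K_{\mathcal M}$, where $K_{\mathcal M}\subset\mathcal M$ is compact. Fix a chart $\phi$ on $T\mathcal M$ and a working set $K\subset\mathbb R^{2d}$ in its range. For $\eta=\phi(p,v)$ and $w=(x,y)$, put

$$\gamma_\eta(x)=\mathrm{Exp}_p(xv),\qquad \ell(w,\eta)=\tfrac12\rho^2\{y,\gamma_\eta(x)\},\qquad \psi=\nabla_\eta\ell .$$

Write $L_P$ and $L_n$ for the population and empirical means of $\ell$. Their minimizers over $K$ are $\eta_P$ and $\widehat\eta^{\,ls}$. As in Anonymous (2026), the target is $\eta_P$, and the geodesic model need not be correctly specified.

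A mechanism is $\mu$-GDP if its outputs on datasets differing in one record are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$. We use two facts from Dong et al. (2022). Adding $N(0,\Sigma)$ noise to a statistic is $\mu$-GDP exactly when its sensitivity in the norm $\|\Sigma^{-1/2}\cdot\|$ is at most $\mu$. Under composition, squared budgets add.

**Definition 1 (pilot-free procedure).** A pilot-free procedure with $m$ averages makes a $\mu$-GDP release

$$\frac1n\sum_{i=1}^n f(W_i)+N(0,\Sigma),\qquad f:\mathcal W\to\mathbb R^m,\quad \Sigma\succ0,$$

and computes $\widehat\eta$ from it by any randomized rule. The measurable map $f$, the matrix $\Sigma$ and the rule may depend on $n$, but not on $P$ or on the data.

Algorithm 1 of Anonymous (2026), run from a fixed warm start, is such a procedure with $m=2d+8d^2$.

### 2.2 A PRIVATE ESTIMATOR WITHOUT A PILOT

By the *model spaces* we mean $\mathbb S^d$ and $\mathbb H^d$ for $d\ge2$, and affine-invariant $\mathrm{SPD}(q)$ for $q\ge2$. Define

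$$\kappa=\begin{cases}2\lfloor d/2\rfloor+1 & \text{on }\mathbb S^d\text{ and }\mathbb H^d,\\ 2q-1&\text{on }\mathrm{SPD}(q),\\ d+1&\text{on any other real-analytic manifold.}\end{cases}$$

**Proposition 1 (separated expansion).** *Let $\mathcal M$ be real-analytic and let Assumption 1 below hold. There are constants $R,C,c_1>0$ and an expansion*

$$\ell(w,\eta)=\sum_{r=1}^R\sum_{\nu\in\mathbb N^\kappa}c_{r\nu}(\eta)f_{r\nu}(w)\tag{1}$$

*on $\mathcal W\times K$ such that $\sum_{r,\nu}\|f_{r\nu}\|_\infty^2\le1$ and $\|f_{r\nu}\|_\infty+\|c_{r\nu}\|_{C^2(K)}\le Ce^{-c_1|\nu|}$.*

The proof constructs these functions from the public objects $\mathcal M$, $K_{\mathcal M}$, $\phi$ and $K$. Let $G_\psi=\sup_{\mathcal W\times K}\|\psi\|$.

**Algorithm 1 (pilot-free GDP inference).**

1. Set $k=\lceil 2c_1^{-1}\log n\rceil$ and $\sigma=2\sqrt2/(n\mu)$. Take the first $g=\lceil\log n\rceil$ points $\eta^1,\dots,\eta^g$ of a fixed dense sequence in $K$.
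2. For $r\le R$ and $|\nu|\le k$, release $\widehat f_{r\nu}=n^{-1}\sum_i f_{r\nu}(W_i)+N(0,\sigma^2)$.
3. For $j\le g$, release $n^{-1}\sum_i\psi\psi^\top(W_i,\eta^j)$ with $N(0,gG_\psi^4\sigma^2)$ noise added to each entry. All noises are independent.
4. Minimize $\widehat L=\sum_{r,|\nu|\le k}\widehat f_{r\nu}c_{r\nu}$ over $K$ to obtain $\widehat\eta$.
5. Put $\widehat A=\nabla^2\widehat L(\widehat\eta)$. Let $\widehat J$ be the symmetrized matrix from step 3 at the grid point nearest to $\widehat\eta$. Output $\widehat\eta$ and $\widehat V=n^{-1}\widehat A^{-1}\widehat J\widehat A^{-1}$, using a pseudoinverse if necessary.

### 2.3 ASSUMPTIONS

The manifold, the working sets and $\mu>0$ are fixed throughout. Constants may depend on them and on $c_0$ below.

**Assumption 1 (localization).** $K_{\mathcal M}$ lies in an open set $O$ such that $\rho^2$ is smooth on $O\times O$. On the sphere, $O$ is an open hemisphere. The set $K$ is compact and convex with nonempty interior, and $\gamma_\eta([-1,1])\subset\operatorname{int}K_{\mathcal M}$ for $\eta\in K$. When $\mathcal M$ is real-analytic, so are $\phi$ and $\rho^2|_{O\times O}$.

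**Assumption 2 (identifiability).** $P$ belongs to the class $\mathcal P$ of laws on $\mathcal W$ with $\eta_P\in\operatorname{int}K$ and

$$L_P(\eta)-L_P(\eta_P)\ge c_0\|\eta-\eta_P\|^2\qquad(\eta\in K).$$

Assumption 2 is the uniform version of having a unique minimizer with a positive-definite Hessian. The upper bounds hold for every $c_0>0$, and the lower bounds for every sufficiently small $c_0>0$.

A procedure has *accuracy $\varepsilon$* if $\mathbb P(\|\widehat\eta-\eta_P\|\le\varepsilon)\ge1/2$ for all $P\in\mathcal P$. Let $m_n(\varepsilon)$ be the least number of averages in a pilot-free procedure with accuracy $\varepsilon$.

## 3 THEORETICAL RESULTS

### 3.1 PRIVACY AND FULL-SAMPLE INFERENCE

Write $A_P=\nabla^2L_P(\eta_P)$ and $J_P=\mathbb E\,\psi\psi^\top(W,\eta_P)$.

**Theorem 1 (inference without a pilot).** *Let $\mathcal M$ be real-analytic and let Assumptions 1–2 hold. Algorithm 1 is $\mu$-GDP, uses $O((\log n)^\kappa)$ averages, and satisfies $\sup_{P\in\mathcal P}\mathbb E\|\widehat\eta-\eta_P\|\le Cn^{-1/2}$. For each $P\in\mathcal P$,*

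$$\widehat\eta-\widehat\eta^{\,ls}=O_p(n^{-1}),\qquad \sqrt n(\widehat\eta-\eta_P)\Rightarrow N(0,A_P^{-1}J_PA_P^{-1}),\qquad n\widehat V\xrightarrow{\mathbb P}A_P^{-1}J_PA_P^{-1}.$$

*If $J_P\succ0$, then $(\widehat\eta-\eta_P)^\top\widehat V^{-1}(\widehat\eta-\eta_P)\Rightarrow\chi^2_{2d}$.*

The privacy error remains of order $1/n$ although the number of releases grows. The sampling variance is that of all $n$ records.

### 3.2 CURVATURE RULES OUT BOUNDEDLY MANY AVERAGES

**Theorem 2 (flatness).** *Let Assumptions 1–2 hold.*

*(a) If $\mathcal M$ is complete and flat, then $m_n(Cn^{-1/2})\le2d+2$ for some $C$.*

*(b) If the curvature tensor is nonzero at the footpoint of some $\eta_*\in\operatorname{int}K$, then $m_n(n^{-\delta})\to\infty$ for every $\delta>0$.*

Part (b) requires only a smooth metric. For complete analytic manifolds the two cases are exhaustive. Thus the need for a pilot in Anonymous (2026) cannot be removed by changing the three statistics or the update applied to them.

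### 3.3 THE SHARP NUMBER OF AVERAGES

**Theorem 3 (sharp exponents).** *Let $\mathcal M$ be a model space and let Assumptions 1–2 hold. There are $c,\varepsilon_0>0$ such that, for $n\ge2$ and $\varepsilon\le\varepsilon_0$,*

$$\{m_n(\varepsilon)+1\}\log n\ \ge\ c\,\{\log(1/\varepsilon)\}^{\kappa+1}.\tag{2}$$

*Consequently, there is $C_0$ such that, whenever $C_0n^{-1/2}\le\varepsilon_n\le n^{-\delta}$ for a fixed $\delta>0$,*

$$m_n(\varepsilon_n)\asymp(\log n)^\kappa .$$

The set $K$ may be any fixed neighborhood of any geodesic satisfying Assumption 1. A warm start of fixed quality therefore changes only the constants. By (2), a bounded number of averages cannot give accuracy better than $\exp\{-C(\log n)^{1/(\kappa+1)}\}$.

Privacy enters the proof only by limiting each released coordinate to $O(\log n)$ bits of information. The same lower bounds hold if $\mu$ grows polynomially in $n$.

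## 4 CONCLUDING REMARKS

On the model spaces, a pilot can be replaced by polylogarithmically many averages, and Theorem 3 identifies the power. That power is not determined by the dimension. It is the same for $\mathbb S^2$ and $\mathbb S^3$, and on SPD matrices it grows like the square root of the dimension.

The results are asymptotic in $n$ with fixed dimension and a scalar predictor. We have not optimized the constants or run experiments, and at moderate sample sizes a pilot may be more economical. The lower bounds use slightly misspecified laws, so they do not cover a model in which the geodesic is assumed exactly correct. The sharp exponent on general Grassmannians remains open.

## A ILLUSTRATIVE EXAMPLES

**The three-sphere.** On $\mathbb S^3$, the Laplacian of a radial function $u$ is $(\sin\rho)^{-1}(\partial_\rho^2+1)(u\sin\rho)$. Hence $\Delta\rho^2=2+4\rho\cot\rho$ and $\Delta^2\rho^2=-8$. Every Fréchet function therefore satisfies the same fourth-order equation away from the cut locus. It has $O(k^2)$ free Taylor coefficients up to degree $k$, whereas a general function of three variables has order $k^3$. This is the simplest instance of the saving in odd dimensions.

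**A curved space with finite summaries for the mean.** Let $q\ge3$. Give $\mathbb{CP}^{q-1}$ the distance $\vartheta=2\arccos|u^*u'|\le\pi$, where $u,u'$ are unit vectors. Identify its Riemannian cone with the matrices $Y=ruu^*$, $r>0$. The cone is not flat, because its base does not have constant curvature. Nevertheless,

$$\rho^2(Y,Z)=r^2+r'^2-2rr'\cos\vartheta=(\operatorname{tr}Y+\operatorname{tr}Z)^2-4\operatorname{tr}(YZ).$$

The Fréchet mean depends only on the $q^2$ real averages in $\mathbb EY$. So the local statement in Theorem 2(b) depends on the presence of a predictor.

## B TECHNICAL PROOFS

Constants $c,C$ may change from line to line. They never depend on $n,m,k,N$ or $\varepsilon$.

### B.1 AUXILIARY LEMMAS

Lemma 1 reduces both lower bounds to finding large determinants of scores. Lemmas 2–6 produce these determinants on the model spaces.

**Lemma 1.** *Let $K_0\subset\operatorname{int}K$ be a closed ball. Take $w_1,\dots,w_N\in\mathcal W$, $\eta_1,\dots,\eta_N\in K_0$ and vectors $u_j$ with $\|u_j\|\le1$. Suppose $D=[u_j^\top\psi(w_i,\eta_j)]_{j,i}$ is nonsingular. If $n\ge2$, $\varepsilon\le\varepsilon_0$, and a pilot-free procedure with $m$ averages has accuracy $\varepsilon$, then*

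$$C(m+1)\log n\ge\frac N4\log\frac1\varepsilon+\log|\det D|-N\log N-CN.\tag{3}$$

*The constants $C,\varepsilon_0$ do not depend on the chosen points or vectors.*

*Proof.* **Step 1: contaminated laws.** Let $Q_\eta$ be the law of $(X,\gamma_\eta(X))$ with $X$ uniform on $[-1,1]$. Its risk vanishes only at $\eta$. Its Hessian $H_\eta$ there is the Gram matrix of a basis of Jacobi fields, and so is positive definite. By compactness, uniformly over $\eta\in K_0$, this risk is strongly convex on a ball of fixed radius around $\eta$ and bounded away from zero on the rest of $K$.

Let $\Lambda$ be a positive measure on $\mathcal W$ with mass $|\Lambda|\le\tau$, and put $P=\Lambda+(1-|\Lambda|)Q_\eta$. Then $\|L_P-L_{Q_\eta}\|_{C^2}\le C\tau$. For small $\tau$ and $c_0$, it follows that $P\in\mathcal P$ and $\|\eta_P-\eta\|\le C\tau$. Expanding the equation $\nabla L_P(\eta_P)=0$ gives, uniformly,

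$$H_\eta(\eta_P-\eta)=-\int\psi(w,\eta)\,d\Lambda(w)+O(\tau^2).\tag{4}$$

**Step 2: one message simulates $N$ experiments.** After an invertible affine transformation, the release is $\sum_if(W_i)+N(0,I_m)$ with $\|f\|\le\mu$. Put $\tau=\sqrt\varepsilon$. Draw $\pi$ uniformly from $[0,1/N]^N$ and set $\Lambda=\tau\sum_i\pi_i\delta_{w_i}$. Draw $n'\sim\mathrm{Bin}(n,|\Lambda|)$. Let $S$ be the sum of $f$ over $n'$ independent draws from $\Lambda/|\Lambda|$, plus $N(0,I_m)$ noise. The Gaussian maximum-entropy bound gives

$$I(\pi;n',S)\le\log(n+1)+\frac m2\log(1+n^2\mu^2)\le C(m+1)\log n.\tag{5}$$

For each $j$, add to $S$ the features of $n-n'$ fresh draws from $Q_{\eta_j}$. This requires no knowledge of $\pi$. Given $\pi$, the result has exactly the law of the release under $\Lambda+(1-|\Lambda|)Q_{\eta_j}$. Apply the procedure to obtain $\widehat\eta_j$, and define

$$U=D\pi,\qquad \widehat U_j=-\tau^{-1}u_j^\top H_{\eta_j}(\widehat\eta_j-\eta_j).$$

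We always have $|U_j|\le C$. By (4), $|\widehat U_j-U_j|\le C\tau$ with probability at least $1/2$.

**Step 3: the message is informative.** Let $q_j$ be the equal mixture of the uniform densities on $[\widehat U_j-C\tau,\widehat U_j+C\tau]$ and $[-C,C]$. Then

$$\mathbb E\log q_j(U_j)\ge-\log(4C)+\tfrac12\log(1/\tau).$$

The differential entropy of $U$ is $\log|\det D|-N\log N$. Compare the conditional law of $U$ given $\widehat U$ with $\prod_jq_j$, as in Barber & Agakov (2003). Nonnegativity of relative entropy gives

$$I(U;\widehat U)\ge\log|\det D|-N\log N+\sum_j\mathbb E\log q_j(U_j).$$

Data processing and (5) now give (3). □

For a real-analytic germ $F(a,a')$ at the origin, let $T_k(F)$ be the matrix of its Taylor coefficients of $a^\alpha a'^\beta$, with rows $|\alpha|\le k$ and columns $|\beta|\le k$. Call $F$ **$h$-rich** if there are $c,C>0$ such that, for all large $k$, $T_k(F)$ has at least $ck^h$ singular values of size at least $e^{-Ck}$.

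Call an operator on germs *elementary* if it is a finite composition of differentiations, multiplications by analytic germs, and substitutions of analytic maps sending the origin to the origin. Say that $G$ is *derived from* $F$ if

$$G=\sum_{r=1}^R\mathcal A_r\mathcal B_rF+\sum_{r=1}^Rg_r(a)\tilde g_r(a'),$$

where $\mathcal A_r$ and $\mathcal B_r$ are elementary operators in the first and second variable, and $g_r,\tilde g_r$ are analytic. This relation is transitive.

**Lemma 2.** *If $G$ is derived from $F$ and is $h$-rich, where $h\ge1$, then $F$ is $h$-rich. In particular, richness does not depend on the coordinates used for either variable.*

*Proof.* For some fixed $k_0$, each of the operators determines output coefficients of degree at most $k$ from input coefficients of degree at most $k+k_0$. Cauchy's estimates, applied to the image of each monomial, bound the corresponding matrix norm by $e^{Ck}$.

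Suppose $T_{k+k_0}(F)$ has at most $N$ singular values above $t$. Then $T_k(G)$ is within $Re^{2Ck}t$ of a matrix of rank at most $R(N+1)$. Taking $t=e^{-C'k}$ with $C'$ large forces $R(N+1)\ge ck^h$. □

**Lemma 3.** *Let $\xi$ be a bounded random vector in $\mathbb R^h$ whose law dominates a positive multiple of Lebesgue measure on some cube. For every integer $l\ge1$, the germ*

$$G(a,a')=\mathbb E\{(1-a\cdot\xi)^{-l}(1-a'\cdot\xi)^{-1}\}$$

*is $h$-rich.*

*Proof.* The coefficient of $a^\alpha\xi^\alpha$ in $(1-a\cdot\xi)^{-l}$ is $l(l+1)\cdots(l+|\alpha|-1)/\alpha!\ge1$. Hence $T_k(G)$ is the moment matrix $[\mathbb E\xi^{\alpha+\beta}]$ multiplied on both sides by diagonal matrices with entries at least one.

The orthonormal Legendre polynomials of degree at most $k$ on the cube have monomial coefficients bounded by $e^{Ck}$. Thus every polynomial $p=\sum p_\alpha\xi^\alpha$ of degree at most $k$ satisfies $\mathbb Ep^2\ge e^{-Ck}\sum p_\alpha^2$. All $\binom{k+h}{h}$ singular values of $T_k(G)$ are therefore at least $e^{-Ck}$. □

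**Lemma 4.** *Let $\mathcal M$ be a model space, $p\in\mathcal M$, and $h=\kappa-1$. There is an analytic map $z(s,\zeta)$, defined near $0\in\mathbb R\times\mathbb R^{h-1}$, such that $z(0,0)=p$, each $s\mapsto z(s,\zeta)$ is a geodesic, and $\rho^2\{y,z(s,\zeta)\}$ is $h$-rich at $y=p$, $(s,\zeta)=0$.*

*Proof.* By homogeneity we may choose $p$. We derive the kernel of Lemma 3 from $\rho^2$.

**Step 1: an integral identity.** Let $\mathsf N$ be the determinant on symmetric matrices, or the Lorentz quadratic form. For $Y,Z$ in the associated positive cone, define $\lambda_i>0$ by $\mathsf N(Y+sZ)/\mathsf N(Z)=\prod_i(\lambda_i+s)$. Put $E(Y,Z)=\sum_i\lambda_i\log\lambda_i$. Differentiation in $\lambda$, starting from $\lambda=1$, verifies

$$\lambda\log\lambda-\lambda+1=\int_0^\infty\Big\{\frac{\lambda-1}{1+s}-\log\frac{\lambda+s}{1+s}\Big\}ds .$$

Sum over $i$, noting that $\sum_i\lambda_i$ is linear in $Y$. For any homogeneous constant-coefficient differential operator $\mathfrak D$ in $Y$ of order at least two, we obtain

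$$\mathfrak DE(Y,Z)=-\int_0^\infty(\mathfrak D\log\mathsf N)(Y+sZ)\,ds.\tag{6}$$

To justify differentiation, observe that the summed integrand is minus the first-order Taylor remainder of $\log\mathsf N$ at $Z$, with increment $(Y-Z)/(1+s)$. It and its $Y$-derivatives are $O(s^{-2})$ locally uniformly.

**Step 2: SPD matrices.** Take $p=I$. Here $\rho^2(Y,Z)=\sum_i\log^2\lambda_i$. Replacing $Y$ by $Y+tYZ^{-1}Y$ changes $\lambda_i$ to $\lambda_i+t\lambda_i^2$, so

$$E=\tfrac12\partial_t|_{t=0}\,\rho^2(Y+tYZ^{-1}Y,Z).$$

Thus $E$ is derived from $\rho^2$.

Let $\mathfrak D=\det[\tfrac12(1+\delta_{ij})\partial/\partial Y_{ij}]$. The symmetric Cayley identity (see Caracciolo et al., 2013) states that

$$\mathfrak D(\det Y)^t=\prod_{i=0}^{q-1}(t+i/2)\,(\det Y)^{t-1}.$$

Its derivative at $t=0$ shows that $\mathfrak D\log\det Y$ is a nonzero multiple of $1/\det Y$. If $b$ is uniform on the unit sphere of $\mathbb C^q$, the complex Gaussian integral in polar coordinates gives $1/\det Y=\mathbb E(b^*Yb)^{-q}$. Integrating in $s$ in (6), we find that $\mathfrak DE$ is a nonzero multiple of

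$$\mathbb E\{(b^*Yb)^{1-q}(b^*Zb)^{-1}\}.\tag{7}$$

Now restrict both arguments to the slice

$$\Big\{I-\sum_{i=2}^q\big(a_i(e_1e_i^\top+e_ie_1^\top)+\tilde a_ie_ie_i^\top\big)\Big\},$$

which has dimension $h=2q-2$. Then (7) is the kernel of Lemma 3 with $\xi=(2\operatorname{Re}\bar b_1b_i,\ |b_i|^2)_{i\ge2}$. Fix the phase of $b$ so that $b_1>0$. In the coordinates $(|b_i|^2,\arg b_i)_{i\ge2}$, the map $b\mapsto\xi$ has nonzero Jacobian wherever all $\operatorname{Im}b_i\ne0$. The hypothesis of Lemma 3 follows.

No derivative in $Z$ was taken. Lemma 2 therefore shows that $\rho^2$ is $h$-rich even when $Z$ is confined to the slice.

Use $s=\log\det Z$ as one coordinate on the slice, and let $\zeta$ collect the slice coordinates other than $\tilde a_q$. For fixed $\zeta$, only $Z_{qq}$ varies. The resulting curve is $Z_0^{1/2}\exp(s\,uu^\top)Z_0^{1/2}$, where $Z_0$ is its value at $s=0$ and $u$ is the unit vector along $Z_0^{-1/2}e_q$. This is a geodesic.

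**Step 3: hyperbolic spaces.** Restrict both arguments to a totally geodesic $\mathbb H^h$, where $h=2\lfloor d/2\rfloor$. Use the hyperboloid $\mathsf N(y)=y_0^2-\|y'\|^2=1$, so that $\cosh\rho=y_0z_0-y'\cdot z'$. For $Y=e^ry$ and $Z=z$ we have $\lambda_\pm=e^{r\pm\rho}$. Hence

$$E=2e^r(r\cosh\rho+\rho\sinh\rho),\qquad \rho\sinh\rho=\tfrac12\langle\nabla_y\rho^2,\nabla_y\cosh\rho\rangle .$$

Since $\cosh\rho$ is bilinear in $(y,z)$, $E$ is derived from $\rho^2$.

The wave operator $\Box=\partial_0^2-\sum_{i=1}^h\partial_i^2$ satisfies

$$\Box\log\mathsf N=2(h-1)\mathsf N^{-1},\qquad \Box\mathsf N^{-l}=2l(2l+1-h)\mathsf N^{-l-1}.$$

Because $h$ is even, none of these factors vanishes for integers $l\ge1$. So $\Box^{h/2}\log\mathsf N$ is a nonzero multiple of $\mathsf N^{-h/2}$.

Let $\xi$ be the first $h$ coordinates of a uniform point of $\mathbb S^h$. It has a positive density on the open unit ball. The Poisson kernel of $\mathbb H^{h+1}$ has total mass one, which gives $\mathsf N(Y)^{-h/2}=\mathbb E(Y_0-Y'\cdot\xi)^{-h}$. By (6), $\Box^{h/2}E$ is a nonzero multiple of

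$$\mathbb E\{(Y_0-Y'\cdot\xi)^{1-h}(z_0-z'\cdot\xi)^{-1}\}.$$

Substitute $Y=(1,a)$ and $z=(1,a')/\sqrt{1-\|a'\|^2}$, and multiply by $z_0$. Lemmas 3 and 2 show that $\rho^2$ is $h$-rich. Fermi coordinates about a hypersurface of $\mathbb H^h$ supply $z(s,\zeta)$.

**Step 4: spheres.** In gnomonic coordinates on the sphere and Klein coordinates on hyperbolic space,

$$\cos\rho_{\mathbb S}=\frac{1+a\cdot a'}{\sqrt{(1+a\cdot a)(1+a'\cdot a')}},\qquad \cosh\rho_{\mathbb H}=\frac{1-a\cdot a'}{\sqrt{(1-a\cdot a)(1-a'\cdot a')}}.$$

As power series, therefore,

$$\rho_{\mathbb S}^2(a,a')=-\rho_{\mathbb H}^2(\mathrm ia,\mathrm ia').\tag{8}$$

The two Taylor matrices differ by unitary diagonal factors and have the same singular values. Take Fermi coordinates on $\mathbb S^h$. □

**Lemma 5.** *If $F(a;s,\zeta)$ is $h$-rich and $(s,\zeta)\in\mathbb R\times\mathbb R^{h-1}$, then*

$$\Psi(x,a;\,s,\zeta,\omega)=(\partial_sF)(a;s+\omega x,\zeta)$$

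*is $(h+1)$-rich.*

*Proof.* Write $F_{\alpha;l,\beta}$ for the coefficient of $a^\alpha s^l\zeta^\beta$ in $F$. The coefficient of $x^ia^\alpha s^l\zeta^\beta\omega^{i'}$ in $\Psi$ vanishes unless $i=i'$. In that case it equals

$$(l+i+1)\binom{l+i}{i}F_{\alpha;\,l+i+1,\,\beta}.$$

Thus $T_{2k}(\Psi)$ contains a block-diagonal submatrix with one block for each $i<k$. Block $i$ is obtained from $T_k(F)$ by deleting the columns of $s$-degree at most $i$ and multiplying the others by numbers at least one.

At most $(i+1)(k+1)^{h-1}$ columns are deleted. For a small constant $c'>0$ and $i\le c'k$, this is at most half of the $ck^h$ in the definition of richness. By interlacing, each such block retains at least $ck^h/2$ singular values of size at least $e^{-Ck}$. Summing over the blocks proves the claim for even orders. Odd orders follow because $T_{2k}$ is a submatrix of $T_{2k+1}$. □

**Lemma 6.** *Let $\Psi(a,a')$ be $\kappa$-rich, and fix neighborhoods of the two origins. For all large $k$ there are real points $a_i,a_j'$ in these neighborhoods, with $1\le i,j\le N=\lceil ck^\kappa\rceil$, such that $|\det[\Psi(a_i,a'_j)]|\ge e^{-CNk}$.*

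*Proof.* Let $I_L$ be tensor-product interpolation at $L+1$ equally spaced nodes of $[-1,1]$ in each scalar variable. The coefficients of a one-dimensional Lagrange basis polynomial have $\ell^1$ norm at most $(2e)^L$. So $I_L$ has norm at most $C_1^L$ from the sup norm to the coefficient $\ell^1$ norm, where $C_1$ depends only on the number of variables.

Rescale the variables so that the unit cube lies in the prescribed neighborhoods and the degree-$L$ Taylor remainder of $\Psi$ on it is at most $C(2C_1)^{-L}$. Rescaling preserves richness. Since $I_L$ reproduces the Taylor polynomial,

$$\|T_k(I_L\Psi)-T_k(\Psi)\|\le C2^{-L}\qquad(L\ge2k).$$

Take $L$ to be a large fixed multiple of $k$. Then $T_k(I_L\Psi)$ has $N$ singular values of size at least $e^{-Ck}$.

This matrix equals $E_1\Gamma E_2^\top$, where $\Gamma$ is the matrix of grid values of $\Psi$ and $\|E_1\|,\|E_2\|\le e^{Ck}$. So $\Gamma$ also has $N$ singular values of size at least $e^{-Ck}$. By Cauchy–Binet, the squares of its $N\times N$ minors sum to at least $e^{-2CNk}$. There are at most $(L+1)^{CN}$ such minors, so one of them is large enough. □

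### B.2 PROOF OF PROPOSITION 1

It suffices to obtain (1) with uniformly bounded $f_{r\nu}$ and with $\|c_{r\nu}\|_{C^2}\le Ce^{-2c_1|\nu|}$. We then move a constant multiple of $e^{-c_1|\nu|}$ from $c_{r\nu}$ to $f_{r\nu}$.

We use the standard fact that a function analytic near a closed cube has exponentially decaying tensor Chebyshev coefficients. If the function is jointly analytic in a parameter $\eta$ near $K$, Cauchy's estimates give this decay in $C^2(K)$.

**Step 1: general analytic manifolds.** Cover $\mathcal W$ by finitely many closed $(d+1)$-dimensional coordinate cubes near which $\ell$ is analytic. Choose a measurable partition of $\mathcal W$ subordinate to this cover. Take as features the Chebyshev polynomials of each cube, multiplied by the indicator of the corresponding piece. This gives $\kappa=d+1$, which includes even-dimensional spheres and hyperbolic spaces.

**Step 2: a reduction.** For the remaining model spaces, we show that on $O\times O$,

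$$\rho^2(y,z)=\sum_{r=1}^R\int_{[-1,1]^{\kappa-1}}\Phi_r(y,b)\,\Theta_r(z,b)\,db,\tag{9}$$

with $\Phi_r,\Theta_r$ analytic on $O\times\mathbb R^{\kappa-1}$. Given (9), expand

$$\tfrac12\Theta_r(\gamma_\eta(x),b)=\sum_{\nu\in\mathbb N^\kappa}c_{r\nu}(\eta)\,\mathrm{Ch}_\nu(x,b)$$

in tensor Chebyshev polynomials. Then (1) holds with $f_{r\nu}(x,y)=\int\Phi_r(y,b)\mathrm{Ch}_\nu(x,b)\,db$.

**Step 3: odd dimension $d=2j+1$.** We use the classical inversion of the dual Abel transform (see Helgason, 1984) and give the calculation. For $y\in\mathbb H^d$ and $b\in\mathbb S^{d-1}$, put $y[b]=y_0-y'\cdot b>0$. For an even continuous function $G$, consider

$$\mathcal I(y,z)=\int_{\mathbb S^{d-1}}\Big(\frac{y[b]}{z[b]}\Big)^{-j}G\Big(\log\frac{y[b]}{z[b]}\Big)\,z[b]^{-2j}\,db .$$

This is invariant under isometries, since $z[b]^{-2j}db$ is the visual measure from $z$ and the logarithm is a difference of Busemann functions. Put $z$ at the origin, and let $t$ be the cosine of the angle between $y'$ and $b$. Its density is proportional to $(1-t^2)^{j-1}$. Substitute $e^u=\cosh\rho-t\sinh\rho$, for which $(1-t^2)\sinh^2\rho=2e^u(\cosh\rho-\cosh u)$. We obtain

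$$\mathcal I=c\,(\sinh\rho)^{1-2j}\int_0^\rho G(u)(\cosh\rho-\cosh u)^{j-1}du,\qquad c>0.$$

Define $\Xi(\cosh u)=u^2\sinh^{2j-1}u$ for $u\ge0$, and choose

$$G(u)=\sinh u\,\Big(\frac1{\sinh u}\frac d{du}\Big)^j\big(u^2\sinh^{2j-1}u\big).$$

This function is even. Near $1$, $\Xi(t)$ is $(t-1)^{j+1/2}$ times an analytic function. Taylor's formula with integral remainder therefore shows that the last integral equals $(j-1)!\,\Xi(\cosh\rho)$. Thus $\mathcal I$ is a positive multiple of $\rho^2$.

Each application of $(\sinh u)^{-1}d/du$ lowers the power of $\sinh u$ by at most two. Hence $G$ is a polynomial in $u$ and $e^{\pm u}$. With $u=\log y[b]-\log z[b]$, the integrand of $\mathcal I$ is a finite sum of products of a function of $(y,b)$ and a function of $(z,b)$. Polar angles on $\mathbb S^{d-1}$ give (9) with $\kappa-1=d-1$.

For the sphere, apply (8). This replaces $y[b]$ by $(1-\mathrm ia\cdot b)/\sqrt{1+\|a\|^2}$, whose real part is positive on the whole open hemisphere. Both sides of the resulting identity are real-analytic on $O\times O$, so it extends there from a neighborhood of the pole. Taking real parts gives (9).

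**Step 4: SPD matrices.** Let $\chi(t)=\det(tZ-Y)/\det Z$, with roots $\lambda_1,\dots,\lambda_q$, and put $G(t)=\chi'(t)\log^2t$. When the roots are distinct, the divided difference of $G$ is

$$G[\lambda_1,\dots,\lambda_q]=\sum_i\frac{G(\lambda_i)}{\chi'(\lambda_i)}=\rho^2(Y,Z).$$

The Hermite–Genocchi formula (de Boor, 2005) expresses this divided difference as $\mathbb E\,G^{(q-1)}(\sum_it_i\lambda_i)/(q-1)!$, with $(t_i)$ uniform on the simplex.

The squared moduli of the entries of a uniform unit vector $u\in\mathbb C^q$ have that uniform law. So $\sum_it_i\lambda_i$ has the law of $u^*Z^{-1/2}YZ^{-1/2}u$. The direction $b$ of $Z^{-1/2}u$ has density $\det Z\,(b^*Zb)^{-q}$ with respect to the uniform probability $db$. Hence

$$\rho^2(Y,Z)=\frac{\det Z}{(q-1)!}\int G^{(q-1)}\Big(\frac{b^*Yb}{b^*Zb}\Big)(b^*Zb)^{-q}\,db .$$

By continuity this also holds for repeated roots.

The function $G^{(q-1)}(t)$ is a polynomial in $t^{\pm1}$ and $\log t$. Its coefficients are polynomials in $Y$ whose own coefficients are analytic in $Z$. The integrand therefore separates into finitely many products. It does not depend on the phase of $b$, so we can integrate over $q-1$ polar angles for the moduli and $q-1$ relative phases. This is (9) with $\kappa-1=2q-2$. □

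### B.3 PROOF OF THEOREM 1

The releases in steps 2 and 3 have sensitivities at most $2/n$ and $2\sqrt g\,G_\psi^2/n$. Each is $(\mu/\sqrt2)$-GDP, so together they are $\mu$-GDP. They contain $O(k^\kappa+g)=O((\log n)^\kappa)$ averages.

Sum the bounds of Proposition 1 term by term. Uniformly in $P$,

$$\mathbb E\|L_n-L_P\|_{C^2}\le Cn^{-1/2},\qquad \mathbb E\|\widehat L-L_n\|_{C^2}\le C\sigma+Ce^{-c_1k}\le Cn^{-1}.\tag{10}$$

Since $\widehat\eta$ minimizes $\widehat L$ and $K$ is convex,

$$c_0\|\widehat\eta-\eta_P\|^2\le(L_P-\widehat L)(\widehat\eta)-(L_P-\widehat L)(\eta_P)\le\|\widehat\eta-\eta_P\|\sup_K\|\nabla(\widehat L-L_P)\|.$$

This proves the risk bound. The same argument applies to $\widehat\eta^{\,ls}$.

Fix $P$. With probability tending to one, both estimators lie in a ball around $\eta_P$, inside $\operatorname{int}K$, on which $\nabla^2L_n\succeq c_0I$. Their first-order conditions and (10) give $\widehat\eta-\widehat\eta^{\,ls}=O_p(n^{-1})$. Expanding $\nabla L_n(\widehat\eta^{\,ls})=0$ around $\eta_P$ gives the normal limit.

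By (10), $\widehat A\to A_P$ in probability. The grid point nearest to $\widehat\eta$ converges to $\eta_P$ in probability. The function $\psi\psi^\top$ is bounded and uniformly Lipschitz in $\eta$, and the largest noise entry in step 3 is $O_p(g/n)$. Hence $\widehat J\to J_P$ in probability. Slutsky's theorem gives the remaining claims. □

### B.4 PROOF OF THEOREM 2

**Part (a).** Since $K\times[-1,1]$ is simply connected, the geodesics lift continuously to lines $\tilde p(\eta)+x\tilde v(\eta)$ in the universal cover $\mathbb R^d$. Smoothness of $\rho^2$ makes the nearest lift $\tilde y$ of $y$ unique and continuous in $(\eta,x)$. It takes values in a discrete set, so it does not depend on $(\eta,x)$. Thus $2\ell=\|\tilde y-\tilde p-x\tilde v\|^2$.

Up to a term independent of $\eta$, this is affine in the $2d+2$ bounded features $\tilde y$, $x\tilde y$, $x$ and $x^2$. Release their noisy means and apply the risk argument of Section B.3.

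**Part (b).** Take a closed ball $K_0\subset\operatorname{int}K$ centered at $\eta_*$. Suppose the functions $u^\top\psi(\cdot,\eta)$, $\eta\in K_0$, span an infinite-dimensional space. Then nonsingular matrices $D$ of every size $N$ exist in Lemma 1. Letting $n\to\infty$ in (3) gives $\liminf_n\{m_n(n^{-\delta})+1\}\ge c\delta N$ for every $N$, as required.

Suppose instead that the span is finite-dimensional. Integrating along segments shows that the functions $\ell(\cdot,\eta)$, $\eta\in K_0$, span a space of some finite dimension $N$. We show that the curvature then vanishes at every footpoint of $\operatorname{int}K_0$, which is a contradiction.

**Step 1: squared distances along geodesics are polynomials.** Fix $y\in K_{\mathcal M}$ and $\eta\in\operatorname{int}K_0$, and put $F(x)=\rho^2\{y,\gamma_\eta(x)\}$. For $(s,\omega)$ near $(0,1)$, the geodesic $x\mapsto\gamma_\eta(s+\omega x)$ also has its parameter in $K_0$. So the functions $F(s+\omega x)$ lie in a space of dimension at most $N$, as do their derivatives in $s$ and $\omega$.

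It follows that $F,F',\dots,F^{(N)}$ are linearly dependent, so $F$ is analytic. There is also a nontrivial relation $\sum_{i\le N}b_ix^iF^{(i)}=0$. The $l$th Taylor coefficient of $F$ must then vanish unless $\sum_ib_i\,l(l-1)\cdots(l-i+1)=0$, which holds for only finitely many $l$. Thus $F$ is a polynomial. Its degree is less than $N$, because its nonzero derivatives are linearly independent.

For $\eta,\eta'\in\operatorname{int}K_0$, the function $\rho^2\{\gamma_\eta(x),\gamma_{\eta'}(x')\}$ is therefore a polynomial of degree less than $N$ in each variable separately. By interpolation, it is a polynomial in $(x,x')$.

**Step 2: a polynomial matrix with a polynomial inverse.** Fix $\eta=\phi(p,v)\in\operatorname{int}K_0$ with $v\ne0$, and work in a parallel orthonormal frame along $\gamma_\eta$. Let $\mathsf A,\mathsf B$ be the matrix solutions of the Jacobi equation with $\mathsf A(0)=\mathsf B'(0)=I$ and $\mathsf A'(0)=\mathsf B(0)=0$. We have

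$$\|\mathsf B(t)u\|^2=\lim_{\epsilon\to0}\epsilon^{-2}\rho^2\{\mathrm{Exp}_p(t(v+\epsilon u)),\mathrm{Exp}_p(tv)\}.$$

This is a limit of polynomials of bounded degree, and it is $O(t^2)$ at zero. Hence $\mathsf G(t)=t^{-2}\mathsf B^\top\mathsf B$ is a polynomial matrix with $\mathsf G(0)=I$.

By Step 1, the Hessian $\mathsf H(t)$ of $y\mapsto\frac12\rho^2\{y,\gamma_\eta(t)\}$ at $y=p$ is also polynomial in $t$. For small $t>0$, the Jacobi-field formula for this Hessian is $\mathsf H=t\mathsf B^{-1}\mathsf A$. The Wronskian identities $\mathsf B^\top\mathsf B'=\mathsf B'^\top\mathsf B$ and $\mathsf B^\top\mathsf A'-\mathsf B'^\top\mathsf A=-I$ give $(\mathsf B^{-1}\mathsf A)'=-(\mathsf B^\top\mathsf B)^{-1}$. Therefore

$$\mathsf G^{-1}=\mathsf H-t\mathsf H'.$$

Both $\det\mathsf G$ and its reciprocal are polynomials, so $\det\mathsf G\equiv1$. Equivalently, $\det\mathsf B(t)=t^d$ for small $t>0$.

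**Step 3: vanishing curvature.** We finish with a standard argument for harmonic manifolds (Besse, 1978). The expansion $\det(\mathsf B/t)=1-t^2\mathrm{Ric}(v,v)/6+O(t^3)$ shows that $\mathrm{Ric}(v,v)=0$ throughout $\phi^{-1}(\operatorname{int}K_0)$. In particular, this holds along $\gamma_\eta$ for small $t$.

The symmetric matrix $\mathsf S=\mathsf B'\mathsf B^{-1}$ has trace $d/t$ and satisfies $\mathsf S'+\mathsf S^2+R(\cdot,\dot\gamma)\dot\gamma=0$. Taking traces gives $\operatorname{tr}\mathsf S^2=d/t^2$. Equality in Cauchy–Schwarz forces $\mathsf S=I/t$, and so $R(\cdot,v)v=0$. This holds for an open set of $v\in T_p\mathcal M$, hence for all $v$. All sectional curvatures at $p$ vanish. □

### B.5 PROOF OF THEOREM 3

Fix a closed ball $K_0\subset\operatorname{int}K$ with center $\phi(\theta_*)$, where $\theta_*=(p_*,v_*)$. Choose analytic coordinates near $p_*$ and use the induced coordinates on $T\mathcal M$.

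**Step 1: determinants near the constant geodesic.** Take $z(s,\zeta)$ from Lemma 4 at $p_*$, and put $F=\frac12\rho^2\{y,z(s,\zeta)\}$. The curve $x\mapsto z(s+\omega x,\zeta)$ is the geodesic with parameter $\theta=(z,\omega\partial_sz)$. The kernel $\Psi$ of Lemma 5 is therefore the derivative of $\ell((x,y),\cdot)$ at $\theta$ in the bounded direction $\partial_s\theta$. It is $\kappa$-rich.

For all large $k$, Lemma 6 gives $N=\lceil ck^\kappa\rceil$ records $w_i$ near $(0,p_*)$, parameters $\theta_j$ near $(p_*,0)$, and uniformly bounded vectors $u_j$. They have the property that

$$\mathcal D(t)=\det\big[\partial_{u_j}\ell\{w_i,\theta_*+t(\theta_j-\theta_*)\}\big]$$

satisfies $|\mathcal D(1)|\ge e^{-CNk}$.

**Step 2: moving the parameters into $K_0$.** The loss extends holomorphically to a complex neighborhood of the compact set $\{(0,p_*)\}\times\{(p_*,sv_*):0\le s\le1\}$. Choose the neighborhoods in Lemma 6 small enough. Then $\mathcal D$ is holomorphic on a fixed convex neighborhood $\Omega\subset\mathbb C$ of $[0,1]$, and $\sup_\Omega|\mathcal D|\le N!\,C^N\le e^{CNk}$.

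There is a fixed $t_0\in(0,1)$ such that all the parameters lie in $\phi^{-1}(K_0)$ for $0\le t\le t_0$. The two-constants theorem (Ransford, 1995) gives

$$|\mathcal D(1)|\le\Big(\sup_{[0,t_0]}|\mathcal D|\Big)^{\varpi}\Big(\sup_\Omega|\mathcal D|\Big)^{1-\varpi},$$

where $\varpi>0$ is the harmonic measure of $[0,t_0]$ in $\Omega\setminus[0,t_0]$, seen from $1$. It does not depend on $k$. Hence $|\mathcal D(t)|\ge e^{-CNk}$ for some $t\in[0,t_0]$.

Passing to the chart $\phi$ and rescaling the directions to have norm at most one costs a factor of at most $e^{CN}$. We have thus found a matrix $D$ as in Lemma 1 with $\log|\det D|\ge-CNk$.

**Step 3: conclusion.** Since $\log N\le Ck$, inequality (3) becomes

$$C(m+1)\log n\ge N\{\tfrac14\log(1/\varepsilon)-C'k\}.$$

For small $\varepsilon$, take $k=\lfloor\log(1/\varepsilon)/(8C')\rfloor$. This proves (2), and hence $m_n(\varepsilon_n)\ge c_\delta(\log n)^\kappa$ for large $n$ whenever $\varepsilon_n\le n^{-\delta}$. Theorem 1 and Markov's inequality give $m_n(\varepsilon_n)\le C(\log n)^\kappa$ whenever $\varepsilon_n\ge C_0n^{-1/2}$. □
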